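\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,babel}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opnm}{\interleave}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{A sharp relative entropy threshold for stability in V-norm of misspecified nonlinear filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how badly a hidden Markov model may describe the data before its filter can cease to forget the initial distribution. To each $V$-uniformly ergodic signal we attach a constant $\kappa\in(0,\infty]$. When the transition probabilities are dominated by the invariant law, $e^{-\kappa}$ is the essential spectral radius of the signal. If the observation density is positive, and the data are stationary and ergodic with divergence rate from the model less than $\kappa$, then the filter is almost surely exponentially stable in $V$-norm. No local Doeblin or integrability condition is needed. The threshold is exact for every signal: with a divergence rate exceeding $\kappa$ by an arbitrarily small amount, a suitable positive observation density and i.i.d.\ data prevent forgetting altogether. We compute $\kappa$ in three examples, one of which is a Gaussian changepoint model that loses stability at the threshold.

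\textit{Keywords:} Nonlinear filtering, misspecification, relative entropy, essential spectral radius, $V$-norm
\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be Polish spaces, $f$ a Markov kernel on $\X$, and $g(x,\cdot)$, $x\in\X$, probability densities with respect to a $\sigma$-finite measure $\psi$ on $\Y$. In the hidden Markov model (HMM) with initial distribution $\lambda$, a signal $(X_n)$ evolves according to $f$, and each $Y_n$ is drawn from $g(X_n,\cdot)$, independently given the signal. For $y\in\Y^\N$ the filter is
\begin{equation}\label{eq:filter}
\Pi_n^\lambda(y,A):=\frac{1}{p_n^\lambda(y)}\int\ind_A(x_n)\,\lambda(\dd x_0)g(x_0,y_0)\prod_{t=1}^nf(x_{t-1},\dd x_t)g(x_t,y_t),
\end{equation}
where the normalising constant $p_n^\lambda(y)$ is the likelihood of $y_0,\dots,y_n$. The filter is called stable if it becomes insensitive to $\lambda$ as $n\to\infty$.

When the data come from the model itself, \citet{vH} proved that ergodicity of the signal and positivity of $g$ give stability in total variation, without a rate. In applications the data do not come from the model. For general ergodic observations, exponential stability was obtained in total variation by \citet{DFMP} and \citet{DM}, and in $V$-norm by \citet{GW}. These results require local two-sided bounds on the transition kernel, integrability conditions on $g$, and a drift condition of \emph{unbounded strength}. In the last of these papers, for instance, $V(x)^{-1}\int f(x,\dd z)g(z,y)V(z)$ must tend to zero at infinity, for all $y$ in a set of probability greater than $2/3$. Geometric ergodicity supplies only a drift of finite strength. It is natural to ask whether unbounded strength is really needed, and what holds between the two extremes of a correct model and an arbitrarily wrong one.

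The answer is that a drift of finite strength pays for a definite amount of misspecification. A signal path can avoid mixing by lingering in sets of small invariant measure, at a cost of $\kappa$ per step in log-probability, $V$-weights included. While it lingers, it can at best explain the data as well as their true law does. This gains $D$ per step, where $D$ is the relative entropy rate of the data with respect to the model. We prove that
\[
D<\kappa\quad\Longrightarrow\quad\limsup_{n\to\infty}\frac1n\log\|\Pi_n^\lambda(Y,\cdot)-\Pi_n^{\tilde\lambda}(Y,\cdot)\|_V<0\quad\text{a.s.},
\]
whatever the positive density $g$, and that there is no signal for which $\kappa$ can be replaced by a larger number. Correct specification is the case $D=0$. A signal drift of unbounded strength corresponds to $\kappa=\infty$.

Section~\ref{sec:setup} contains the definitions, the main results and comparisons with earlier work. Examples are in Section~\ref{sec:discussion} and proofs in Section~\ref{sec:proofs}.

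\section{Filters driven by misspecified observations}\label{sec:setup}

\subsection{Definitions and assumptions}

Fix a measurable $V:\X\to[1,\infty)$. For a function $\varphi$, a signed measure $m$ and a kernel $R$, put
\[
\|\varphi\|_V:=\sup_x\frac{|\varphi(x)|}{V(x)},\qquad \|m\|_V:=\sup_{|\varphi|\le V}|m(\varphi)|,\qquad \opnm R\opnm_V:=\sup_x\frac{\|R(x,\cdot)\|_V}{V(x)}.
\]
The shift on any sequence space is written $\theta$. The law of the data $Y=(Y_n)_{n\in\N}$ is a probability measure $\P$ on $\Y^\N$, with expectation $\E$. We usually omit $Y$ from $\Pi_n^\lambda(Y,\cdot)$ and $p_n^\lambda(Y)$. Our assumptions are as follows.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $f$ is $V$-uniformly ergodic: $\opnm f\opnm_V<\infty$, and there is an invariant probability $\pi$ with $\pi(V)<\infty$ and $\opnm f^n-1\otimes\pi\opnm_V\to0$.
\item\label{A2} $g$ is jointly measurable, with values in $(0,\infty)$.
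\item\label{A3} $\P$ is stationary and ergodic, and $Y_{0:n}$ has a density $q_n$ with respect to $\psi^{\otimes(n+1)}$.
\end{enumerate}
Under \ref{A1}, $b_0:=\sup_{n\ge0}\opnm f^n\opnm_V\in[1,\infty)$. Under \ref{A2} and \ref{A3}, $p_n^\lambda\in(0,\infty)$ $\P$-a.s., so \eqref{eq:filter} is well defined.

\begin{defn}
The \emph{tolerance} $\kappa$ of the signal is the supremum of those $r$ for which there exist $m\ge1$ and $\delta>0$ such that
\begin{equation}\label{eq:kappa}
\pi(A)\le\delta\quad\Longrightarrow\quad f^m(V\ind_A)\le e^{-rm}V.
\end{equation}
\end{defn}

This is the best rate in a weighted form of Doeblin's condition. Since $\|f^m(V\ind_A)\|_V\le\opnm f^m-1\otimes\pi\opnm_V+\pi(V\ind_A)$, assumption \ref{A1} gives $\kappa>0$.

\begin{remark}
The following interpretation is not used in the proofs. \citet{Hennion} showed that the essential spectral radius of a bounded nonnegative kernel $Q$, acting on bounded functions, equals
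\[
\inf_{m,\nu}\Big(\limsup_{\nu(A)\to0}\,\sup_xQ^m(x,A)\Big)^{1/m},
\]
where $\nu$ ranges over probability measures; see also \citet{Wu}. Take $Q(x,\dd z)=f(x,\dd z)V(z)/V(x)$, and suppose $f(x,\cdot)\ll\pi$ for all $x$. Then $\nu=\pi$ is optimal, because a set of small $\pi$-measure can be made small for any given $\nu$ by deleting a $\pi$-null set. So $e^{-\kappa}$ is the essential spectral radius of $f$ in $V$-norm.
\end{remark}

\begin{defn}
Put $L_n^\lambda:=q_n/p_n^\lambda$. The \emph{divergence rate} of the data from the model is
\[
D:=\sup\{d\in\R:\ \P(L_n^\pi\ge e^{dn})\to1\}.
\]
\end{defn}

This is the spectral inf-divergence rate of information theory \citep{Han}, and it presupposes no limit theorem. From $\E[1/L_n^\pi]\le1$ we obtain
\[
0\le D\le\liminf_{n\to\infty}\frac1n\E[\log L_n^\pi].
\]
Thus $D<\kappa$ whenever the usual Kullback--Leibler rate is less than $\kappa$. Likewise, $D$ is at most any almost sure upper bound on $\limsup n^{-1}\log L_n^\pi$.

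\subsection{Instances of the general setup}

\begin{description}
\item[Correct specification] If $\P$ is the observation law of the stationary model, then $L_n^\pi=1$ and $D=0<\kappa$.
\item[Data from another HMM] Suppose that $\P$ is the observation law of a stationary ergodic HMM with kernels $f_\star,g_\star$ and invariant law $\pi_\star\ll\pi$. Then Lemma~\ref{lem:joining} below, applied to the joint law of that HMM, gives
\[
D\le\int\pi_\star(\dd x)\Big\{\KL\big(f_\star(x,\cdot)\,|\,f(x,\cdot)\big)+\KL\big(g_\star(x,\cdot)\,|\,g(x,\cdot)\big)\Big\}.
\]
\end{description}

\subsection{Statements of the main results}

\begin{thm}\label{thm:below}
Assume \ref{A1}--\ref{A3} and $D<\kappa$. There is a $\rho\in(0,1)$ such that, for all probability measures $\lambda,\tilde\lambda$ which integrate $V$,
\[
\lim_{n\to\infty}\rho^{-n}\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_V=0,\quad\P\text{-a.s.}
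\]
\end{thm}

\begin{thm}\label{thm:above}
Let $f$ be any kernel satisfying \ref{A1} with $\kappa<\infty$, and let $\kappa'>\kappa$. There exist a countable space $\Y$, a density $g$ satisfying \ref{A2}, an i.i.d.\ data law $\P$ with $D\le\kappa'$, and a probability measure $\lambda$ with $\lambda(V)<\infty$, such that
\[
\limsup_{n\to\infty}\|\Pi_n^\lambda-\Pi_n^\pi\|_V\ge1/4,\quad\P\text{-a.s.}
\]
\end{thm}

In particular, a signal satisfying \ref{A1} has a stable filter for all positive $g$ and all ergodic data with $D<\infty$ if and only if $\kappa=\infty$. Theorem~\ref{thm:below} also holds for the prediction filters $\Pi_{n-1}^\lambda f$, since $\opnm f\opnm_V<\infty$.

Theorem~\ref{thm:below} follows from two propositions, both under its hypotheses. The first includes a Shannon--McMillan--Breiman theorem for misspecified HMMs. Constants implied by $O(\cdot)$ may depend on the observation sequence and on the initial distributions.

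\begin{prop}\label{prop:growth}
If $\lambda(V)<\infty$ then, $\P$-a.s., $n^{-1}\log L_n^\lambda\to D$ and $n^{-1}\log\Pi_n^\lambda(V)\to0$.
\end{prop}

\begin{prop}\label{prop:forget}
There are $\rho_0\in(0,1)$ and $c>0$ such that, if $\lambda(V)+\tilde\lambda(V)<\infty$, then $\P$-a.s.
\[
\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_V=O\Big(\rho_0^n\,\Pi_n^\lambda(V)\Pi_n^{\tilde\lambda}(V)+e^{-(D+c)n}\big\{L_n^\lambda\,\Pi_n^{\tilde\lambda}(V)+L_n^{\tilde\lambda}\,\Pi_n^\lambda(V)\big\}\Big).
\]
\end{prop}

\subsubsection*{Comparison with \citet{DFMP} and \citet{GW}}

Theorem~\ref{thm:below} has the conclusion of \citet[Theorem 1]{GW}. It does without their local Doeblin sets, their logarithmic moments, their drift of unbounded strength and their threshold $2/3$. The kernel $f$ may have a singular part, and $g$ may be unbounded. Neither theorem contains the other: theirs allows data which are singular with respect to the model, and allows the drift to come from $g$ rather than from $f$.

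We follow these papers, and \citet{KV}, in comparing two filters by way of two independent signal paths. The difficulty is that both paths must be well placed at the same time. Balancing the cost $\kappa$ against the gain $D$ shows only that a path lingers for at most a fraction $D/\kappa$ of the time. That does not force two paths to meet once $D\ge\kappa/2$, and this is the same kind of obstruction that produces the threshold $2/3$. We remove it by showing that the model pays $D$ per step even where the path does not linger. Any positive fraction of lingering is then exponentially unlikely given the data (Lemma~\ref{lem:key}).

\subsubsection*{Comparison with other work}

For $D=0$ and geometrically ergodic signals, Theorem~\ref{thm:below} adds an exponential rate and the $V$-norm to the theorem of \citet{vH}. Its proof does not use that theorem. A related question is how far a misspecified filter lies from the correct one. This is studied under mixing, recurrence or contraction hypotheses by \citet{CvH}, \citet{KV15} and \citet{GACM}. We know of no earlier result identifying a threshold for stability.

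\citet{DMOvH} point out the difficulty of proving that the normalised log-likelihood of a general HMM converges away from the true parameter. They avoid it by using exponentially powerful tests, a device which we also use. Lemmas~\ref{lem:change} and~\ref{lem:joining} adapt arguments of \citet{Barron} and \citet{AC}.

\section{Discussion}\label{sec:discussion}

We first record a bound which is immediate from \eqref{eq:kappa} with $m=1$. Suppose that $fV\le e^{-r}V$ outside a set $C$, and that the measures $V(z)f(x,\dd z)$, $x\in C$, are dominated by one finite measure which is absolutely continuous with respect to $\pi$. Then $\kappa\ge r$. In the next two examples $\pi$ is equivalent to Lebesgue measure and compact sets are small, so \ref{A1} follows from the drift by \citet[Theorem 16.0.1]{MT}.

\subsection{Two autoregressive signals}

Let $X_{n+1}=\phi(X_n)+\Sigma(X_n)W_n$ in $\R^{d_x}$, with $W_n$ standard Gaussian. Suppose that $\phi$ is locally bounded, that $|\phi(x)|-|x|\to-\infty$ as $|x|\to\infty$, and that $\Sigma\Sigma^T$ is bounded and uniformly positive definite. For $V(x)=e^{a|x|}$, $a>0$, we have $fV/V\le\text{const}\cdot e^{a(|\phi(x)|-|x|)}\to0$. For $x$ in a ball, the transition densities are dominated by a multiple of one Gaussian density. Hence $\kappa=\infty$. \citet[Proposition 3]{GW} treat this signal with Gaussian observation noise, a growth condition on the sensor, and correctly specified data. Theorem~\ref{thm:below} applies for any positive $g$ and any ergodic data with $D<\infty$.

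Now let $X_{n+1}=\alpha X_n+W_n$ in $\R$, where $0<|\alpha|<1$ and $W_n$ is Student with $\nu$ degrees of freedom. Take $V(x)=1+|x|^s$ with $0<s<\nu$. Then $fV(x)/V(x)\to|\alpha|^s$ as $|x|\to\infty$, so $\kappa\ge s\log(1/|\alpha|)$. Conversely, if $A$ is the complement of a ball, then $f^m(V\ind_A)(x)/V(x)\to|\alpha|^{sm}$. Therefore
\[
\kappa=s\log(1/|\alpha|).
\]
For $\alpha=0.98$ and $s=2$, this is about $0.04$ nats per observation.

\subsection{A changepoint model which attains the threshold}

Let $f(x,\cdot)=(1-\epsilon)\delta_x+\epsilon\pi$, with $0<\epsilon<1$ and $\pi$ nonatomic, and let $V=1$. Since $f^m(x,\cdot)=(1-\epsilon)^m\delta_x+(1-(1-\epsilon)^m)\pi$, we have $\kappa=-\log(1-\epsilon)$. Here the threshold is approached within a standard Gaussian family.

\begin{prop}
Take $\X=\Y=\R^3$, $\pi=\mathcal N(0,\tau^2I)$ and $g(x,\cdot)=\mathcal N(x,I)$. Let the data be i.i.d.\ $\mathcal N(0,s^2I)$ with $0<s<1$. Then $D\le\kappa+\frac32(s^2-1-\log s^2)$. If $\tau$ is large enough, then $\limsup_n\|\Pi_n^{\delta_0}-\Pi_n^\pi\|_{\mathrm{tv}}>0$, $\P$-a.s.
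\end{prop}

\begin{proof}
For an interval $\mathcal I$ of $k$ integers, put $w_{\mathcal I}:=\int\pi(\dd x)\prod_{t\in\mathcal I}e^{x\cdot Y_t-|x|^2/2}$. Gaussian integration gives
\[
w_{\mathcal I}\ge(1+k\tau^2)^{-3/2},\qquad\E[w_{\mathcal I}]=(1+k(1-s^2)\tau^2)^{-3/2}.
\]
Keeping only paths without a change, $p_n^\pi\ge(1-\epsilon)^nw_{[0,n]}\prod_{t\le n}g(0,Y_t)$. The law of large numbers then gives the bound on $D$.

For the second claim we use the annealed bound familiar from pinning models \citep{Giacomin}. We have $\Pi_n^\pi(\{0\})=0$ and $\Pi_n^{\delta_0}(\{0\})=1/(1+Z_n)$, where
\[
Z_n:=\sum_{j\ge1}\ \sum_{1\le t_1<\dots<t_j<t_{j+1}=n+1}\ \prod_{i=1}^j\frac{\epsilon}{1-\epsilon}\,w_{[t_i,t_{i+1})}.
\]
For large $\tau$, the number $a:=\frac\epsilon{1-\epsilon}\sum_{k\ge1}(1+k(1-s^2)\tau^2)^{-3/2}$ is less than $1$, and then $\E[Z_n]\le a/(1-a)$. Fatou's lemma gives $\liminf Z_n<\infty$ a.s.
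\end{proof}

\subsection{Concluding remarks}

The number $\kappa$ is the exact threshold when the guarantee is to cover all observation densities. A particular informative $g$ may tolerate more. The proof gives no useful numerical value for $\rho$. We do not settle the case $D=\kappa$, nor the threshold for non-stationary data.

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}

Until Section~\ref{sec:converse}, \ref{A1}--\ref{A3} are in force. Write $\xi_t=(X_t,Y_t)$. Let $\M_\lambda$ be the law of $(\xi_t)_{t\ge0}$ under the model, with $\M_x:=\M_{\delta_x}$ and $\M:=\M_\pi$. Expectations under these laws are written with square brackets. Let $\G_k:=\sigma(X_0,\xi_1,\dots,\xi_k)$ and, for $A\in\G_k$,
\[
[A]_k:=\sup_xV(x)^{-1}\M_x[V(X_k)\ind_A].
\]
Always $[A]_k\le b_0$. By the Markov property, such bounds multiply over consecutive time intervals.

Write $\langle H\rangle_n^\lambda$ for the integral of $H(\xi_{0:n})$ over $x_{0:n}$ against the normalised path measure in \eqref{eq:filter}, with the data held fixed. Thus $\Pi_n^\lambda(\varphi)=\langle\varphi(X_n)\rangle_n^\lambda$.

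\begin{lemma}\label{lem:doeblin}
For $r\in(0,\kappa)$ there are $b<\infty$ and $\delta_0>0$ such that, for all $k\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\|f^k\varphi\|_V\le be^{-rk}\|\varphi\|_V+b\pi(\varphi)$ for all $\varphi\ge0$;
\item $f^kV\le be^{-rk}V+b$;
\item $[X_t\in A_t\text{ for }1\le t\le k]_k\le be^{-rk}$ whenever $\pi(A_t)\le\delta_0$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $m$ and $\delta=\delta_0$ as in \eqref{eq:kappa}. The set $\{\varphi>\pi(\varphi)/\delta_0\}$ has $\pi$-measure at most $\delta_0$, so
\[
f^m\varphi\le e^{-rm}\|\varphi\|_VV+\pi(\varphi)/\delta_0.
\]
Iterating this inequality gives (a), and iterating its special case $\varphi=V$ gives (b). For (c), keep only the constraints at multiples of $m$ and apply \eqref{eq:kappa} repeatedly. In each case the remaining steps, fewer than $m$, contribute a factor $b_0$.
\end{proof}

\begin{lemma}\label{lem:change}
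Let $H_n\ge0$ be measurable functions of $\xi_{0:n}$. Then $\P$-a.s., for all large $n$,
\[
\langle H_n\rangle_n^\lambda\le n^2L_n^\lambda\,\M_\lambda[H_n].
\]
\end{lemma}

\begin{proof}
We have $\E[\langle H_n\rangle_n^\lambda/L_n^\lambda]\le\M_\lambda[H_n]$. Apply Markov's inequality and Borel--Cantelli.
\end{proof}

The definition of $D$ provides tests of the data against the stationary model. The next lemma makes them uniform in the initial state and compatible with the weight $V$.

\begin{lemma}\label{lem:tests}
Suppose $d<D<\kappa$ and $\epsilon>0$. There are arbitrarily large $\ell$ for which some $T\in\sigma(Y_{1:\ell})$ satisfies $\P(T)>1-\epsilon$ and $[T]_\ell\le e^{-d\ell}$.
\end{lemma}

\begin{proof}
If $d<0$, take the whole space. Otherwise fix $d'\in(d,D)$ and an integer $I$ with $d'(I-2)>dI$. For $0\le i<j\le I$ and $k\ge1$, let
\[
S_{i,j}:=\{L^\pi_{(j-i)k-1}\circ\theta^{ik+1}\ge e^{d'(j-i)k}\}.
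\]
This event depends only on $Y_{ik+1:jk}$. We have $\P(S_{i,j})\to1$ as $k\to\infty$, and $\M(S_{i,j})\le e^{-d'(j-i)k}$ by Markov's inequality.

Put $T_j:=\bigcap_{0\le i<i'\le j}S_{i,i'}$, with $T_0$ the whole space. Let $v_j:=\M[V(X_{jk})\ind_{T_j}]$ and $w_j:=[T_j]_{jk}$. Note that $T_{j+1}\subseteq T_j\cap\theta^{-k}T_j$. Parts (b) and (a) of Lemma~\ref{lem:doeblin}, with $r=d'$, therefore give respectively
\[
v_{j+1}\le be^{-d'k}v_j+be^{-d'jk},\qquad w_{j+1}\le be^{-d'k}w_j+bv_j.
\]
By induction, $v_j\le C_je^{-d'(j-1)k}$ and $w_j\le C_je^{-d'(j-2)k}$, with $C_j$ independent of $k$. Take $T=T_I$ and $\ell=Ik$ with $k$ large.
\end{proof}

For $k\ge1$, let $a_k:\X^2\to[0,\infty]$ be jointly measurable and such that, for every $x$, the set $\{a_k(x,\cdot)=\infty\}$ is $\pi$-null and $f^k(x,\dd z)=a_k(x,z)\pi(\dd z)$ outside this set. One may take $a_k=h/(1-h)$, where $h$ is a jointly measurable density of $f^k(x,\cdot)$ with respect to $\pi+f^k(x,\cdot)$. Then
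\begin{equation}\label{eq:ak}
f^k(x,\dd z)\ge a_k(x,z)\pi(\dd z),\qquad f^k(x,\{a_k(x,\cdot)=0\})=0.
\end{equation}
The second property and \ref{A1} imply that, for every probability measure $\lambda$,
\begin{equation}\label{eq:support}
\lambda\otimes\pi\{a_k=0\}\to0.
\end{equation}
Define
\[
F_k:=\{x:\pi\{a_k(x,\cdot)=0\}<1/3\},\qquad F_k^*:=\{z:\pi\{a_k(\cdot,z)=0\}<1/3\}.
\]

\begin{lemma}\label{lem:E}
Let $r\in(0,\kappa)$. For every large $\ell$ there is a $B<\infty$ such that the event
\[
E:=\{X_0\notin F_\ell\}\cup\{X_\ell\notin F_\ell^*\}\cup\{a_\ell(X_0,X_\ell)>B\}
\]
satisfies $[E]_\ell\le e^{-r\ell}$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:doeblin} with some $r'\in(r,\kappa)$. It suffices to bound each of the three events by a constant times $e^{-r'\ell}$. By \eqref{eq:support}, there is a $k_0\ge1$ such that $F_k$ and $F_k^*$ have $\pi$-measure at least $1-\delta_0$ for all $k\ge k_0$.

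Let $x\notin F_\ell$ and $N:=\{a_\ell(x,\cdot)=0\}$, so that $\pi(N)\ge1/3$ and $f^\ell(x,N)=0$. For $t<\ell$ we then have $f^{\ell-t}(X_t,N)=0$, $\M_x$-a.s. By \eqref{eq:ak}, this forces $X_t\notin F_{\ell-t}$. Part (c) of Lemma~\ref{lem:doeblin} gives $[X_0\notin F_\ell]_\ell\le b_0be^{-r'(\ell-k_0)}$.

Let $f_*$ be the time reversal of $f$ with respect to $\pi$. For $\pi$-almost every $z$, \eqref{eq:ak} holds with $f_*^k(z,\cdot)$ and $a_k(\cdot,z)$ in place of $f^k(x,\cdot)$ and $a_k(x,\cdot)$. The same argument, run backwards, shows that $\M$-a.s.\ $X_\ell\notin F_\ell^*$ implies $X_t\notin F_t^*$ for $1\le t\le\ell$. Hence $\pi(V\ind_{\X\setminus F_\ell^*})\le\pi(V)be^{-r'(\ell-k_0)}$ by (c). Part (a) now bounds $[X_\ell\notin F_\ell^*]_\ell$.

Finally, $\pi\{a_\ell(x,\cdot)>B\}\le1/B$ for every $x$. By (a), the third event contributes at most $be^{-r'\ell}+b\sup_{\pi(A)\le1/B}\pi(V\ind_A)$. Take $B$ large.
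\end{proof}

\begin{lemma}\label{lem:key}
Suppose $D<r<\kappa$ and $\gamma\in(0,1)$, and put $c:=\gamma(r-D)/4$. There are arbitrarily large $\ell$ for which the following holds, with $E$ as in Lemma~\ref{lem:E}, for some $\delta>0$ and some measurable offset $o=o(Y)\in\{0,\dots,\ell-1\}$. Write
\[
J:=\lfloor n/\ell\rfloor-3,\qquad t_j:=o+j\ell,\qquad N_n(A):=\sum_{j=0}^{J-1}\ind_A\circ\theta^{t_j}.
\]
Let $\lambda(V)<\infty$. Let either $A=E$, or $A\in\G_{2\ell}$ with $\M(A)\le\delta$. Then $\P$-a.s.,
\begin{align}
\Pi_n^\lambda(V)&=O\big(L_n^\lambda e^{-(D-c)n}\big),\label{eq:key1}\\
\big\langle V(X_n)\ind\{N_n(A)\ge\gamma J\}\big\rangle_n^\lambda&=O\big(L_n^\lambda e^{-(D+c)n}\big).\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Put $d:=D-\epsilon$ and $d^+:=\max(d,0)$. Take $\epsilon\in(0,1)$ small. Then take $\ell$ and $T$ from Lemma~\ref{lem:tests}, with $\ell$ so large that Lemma~\ref{lem:E} applies and
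\begin{equation}\label{eq:choice}
d^+(1-\epsilon)-\ell^{-1}\log(2+b_0)>D-c.
\end{equation}
By the ergodic theorem, $N_n(T)/J$ converges a.s.\ for each of the $\ell$ possible offsets, and the average of these limits is $\P(T)$. Let $o(Y)$ be the first offset whose limit exceeds $1-\epsilon$. Below, Lemma~\ref{lem:change} is applied for each deterministic offset, and the result is then used for $o(Y)$.

\emph{The event $E$.} Let $W:=\max(1,e^{d\ell}\ind_T,e^{r\ell}\ind_E)$. Then $\M_x[V(X_\ell)W]\le(2+b_0)V(x)$, and so
\[
\M_\lambda\Big[V(X_n)\prod_{j<J}W\circ\theta^{t_j}\Big]\le\lambda(V)b_0^2(2+b_0)^J.
\]
Also $\log W\ge\ell d^+\ind_T+\ell(r-D)\ind_E$, and $N_n(T)$ depends on the data only. Lemma~\ref{lem:change} and \eqref{eq:choice} therefore give
\[
\big\langle V(X_n)e^{(r-D)\ell N_n(E)}\big\rangle_n^\lambda=O\big(L_n^\lambda e^{-(D-c)n}\big).
\]
This proves \eqref{eq:key1}. Since $(r-D)\ell\gamma J/2=2cn+O(1)$, it also proves \eqref{eq:key2} for $A=E$, even with $\gamma J/2$ in place of $\gamma J$.

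\emph{Events of small probability.} Choose $\Lambda$ with $\Lambda\gamma/6>D+c+\log(1+b_0)$. For $A\in\G_{2\ell}$, let $A':=E^c\cap\theta^{-\ell}A\in\G_{3\ell}$. We have $\M_x(E^c,X_\ell\in\cdot)\le B\pi$ for every $x$, whence
\[
[A']_{3\ell}\le B\,\M[V(X_{2\ell})\ind_A].
\]
As $V(X_{2\ell})$ is $\M$-integrable, there is a $\delta>0$ such that $\M(A)\le\delta$ implies $[A']_{3\ell}\le e^{-\Lambda\ell}$.

Now $N_n(A)\le1+N_n(E)+N_n(A')$. So if $N_n(A)\ge\gamma J$, then either $N_n(E)\ge\gamma J/2$, which has been dealt with, or one residue class of $j$ modulo $3$ contributes at least $\gamma J/6-1$ to $N_n(A')$. Within one class the time intervals do not overlap. Repeat the preceding argument on that class with the weight $1+e^{\Lambda\ell}\ind_{A'}$. The second alternative then contributes $O(n^2L_n^\lambda(1+b_0)^ne^{-\Lambda\gamma n/6})$ to \eqref{eq:key2}, which suffices by the choice of $\Lambda$.
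\end{proof}

\subsection{Proof of Proposition \ref{prop:growth}}

The definition of $D$ controls the likelihood from below only along a subsequence, and only with positive probability. We upgrade this by constructing a stationary explanation of the data.

Let $\K(x,\dd x',\dd y'):=f(x,\dd x')g(x',y')\psi(\dd y')$. For a stationary law $\mu$ of $(\xi_t)_{t\in\mathbb Z}$, let $\mu_{\le k}$ be the law of $(\xi_t)_{t\le k}$, and put
\[
\mathcal H(\mu):=\KL(\mu_{\le1}\,|\,\mu_{\le0}\otimes\K).
\]
Call $\mu$ a \emph{joining} if $(Y_t)_{t\ge0}$ has law $\P$ under $\mu$ and the law of $X_0$ is absolutely continuous with respect to $\pi$.

\begin{lemma}\label{lem:joining}
For every joining $\mu$ and every $\lambda$, $\limsup_nn^{-1}\log L_n^\lambda\le\mathcal H(\mu)$, $\P$-a.s.
\end{lemma}

\begin{proof}
We may assume $\mathcal H(\mu)<\infty$. Let $R_1:=\dd\mu_{\le1}/\dd(\mu_{\le0}\otimes\K)$ and $R_t:=R_1\circ\theta^{t-1}$. By Birkhoff's theorem, $n^{-1}\sum_{t=1}^n\log R_t$ converges $\mu$-a.s.\ to an invariant variable $Z$ with mean $\mathcal H(\mu)$.

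Fix $k\ge1$ and put $\chi:=(Y_{0:k},X_k)$. Let $w$ be the density of the absolutely continuous part of the $\M_\lambda$-law of $\chi$ with respect to its $\mu$-law. The first law is equivalent to $\psi^{\otimes(k+1)}\otimes\lambda f^k$, by \ref{A2}. The second is absolutely continuous with respect to $\psi^{\otimes(k+1)}\otimes\pi$. Hence $w(\chi)>0$ $\mu$-a.s.\ on $\{X_k\in U_k\}$, where $U_k:=\{z:\int\lambda(\dd x)a_k(x,z)>0\}$.

For $n>k$,
\[
\mu\Big[\frac{w(\chi)L_n^\lambda}{R_{k+1}\cdots R_n}\Big]\le(\mu_{\le k}\otimes\K^{\otimes(n-k)})[w(\chi)L_n^\lambda]\le\M_\lambda[L_n^\lambda]\le1.
\]
By Borel--Cantelli, $\limsup n^{-1}\log L_n^\lambda\le Z$ $\mu$-a.s.\ on $\{X_k\in U_k\}$. By \eqref{eq:support}, $\pi(U_k)\to1$, so $\mu(X_k\in U_k)\to1$. The inequality therefore holds $\mu$-a.s.

Finally, condition $\mu$ on the invariant event $\{Z\le\mathcal H(\mu)\}$, which has positive probability. The resulting law of $Y$ is stationary and absolutely continuous with respect to $\P$. By ergodicity it equals $\P$.
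\end{proof}

\begin{lemma}\label{lem:exists}
If $D<\kappa$, there is a joining with $\mathcal H(\mu)\le D$.
\end{lemma}

\begin{proof}
Fix $d>D$ and let $\mathcal E_n:=\{L_n^\pi<e^{dn}\}$. By the definition of $D$, $\P(\mathcal E_n)\ge\beta>0$ along some subsequence. Along it, define probability measures on $(\X\times\Y)^\N$ by
\[
\nu_n:=\frac{L_n^\pi\ind_{\mathcal E_n}}{\P(\mathcal E_n)}\,\M\le\beta^{-1}e^{dn}\M,\qquad\bar\nu_n:=\frac1n\sum_{t<n}\nu_n\circ\theta^{-t}.
\]
For bounded functions $H$ of $\xi_{0:n}$ we have $\nu_n[H]=\E[\langle H\rangle_n^\pi\mid\mathcal E_n]$.

Let $\mathcal A$ be the algebra of events depending on finitely many coordinates. In the compact space $[0,1]^{\mathcal A}$, let $\mu^d$ be a cluster point of $(\bar\nu_n)$, and let $\mu$ be a cluster point of $\mu^d$ as $d\downarrow D$. These set functions are finitely additive and shift-invariant. Their $Y$-marginals agree with $\P$, by the ergodic theorem and the bound $\P(\mathcal E_n)\ge\beta$. Integrals of bounded functions of finitely many coordinates pass to these limits, by uniform approximation with simple functions.

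\emph{Countable additivity.} Fix $k$ and $\gamma$, and take $\ell>k$, $c$ and $\delta$ from Lemma~\ref{lem:key}. Let $A\in\sigma(\xi_{0:k})$ satisfy $\M(A)\le\delta/\ell$. Then $\hat A:=\bigcup_{i=1}^\ell\theta^{-i}A$ belongs to $\G_{2\ell}$ and has $\M(\hat A)\le\delta$. Moreover
\[
\sum_{t=0}^{n-k}\ind_A\circ\theta^t\le\ell N_n(\hat A)+4\ell.
\]
If $d<D+c$, then \eqref{eq:key2} gives $\ind_{\mathcal E_n}\langle\ind\{N_n(\hat A)\ge\gamma J\}\rangle_n^\pi\to0$ a.s. By bounded convergence, $\limsup\bar\nu_n(A)\le\gamma$. Hence $\mu(A)\le\gamma$.

Since $\gamma$ was arbitrary, the restriction of $\mu$ to $\sigma(\xi_{0:k})$ is countably additive and absolutely continuous with respect to $\M$. Kolmogorov's theorem extends $\mu$ to a joining.

\emph{Entropy.} Let $\Phi$ be a bounded function of $\xi_{0:k}$, $k\ge1$. Put $\hat\Phi(\xi_{0:k-1}):=\log\int e^{\Phi}\K(X_{k-1},\dd\xi_k)$. The variable $\exp\sum_{t<n}(\Phi-\hat\Phi)\circ\theta^t$ has mean $1$ under $\M$. By Jensen's inequality,
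\[
n\,\bar\nu_n[\Phi-\hat\Phi]\le\log(\beta^{-1}e^{dn}).
\]
Thus $\mu[\Phi-\hat\Phi]\le D$, and by Jensen's inequality again, $\mu[\Phi]-\log\mu[e^{\hat\Phi}]\le D$. The supremum of the last expression over $k$ and $\Phi$ is $\mathcal H(\mu)$, by the Donsker--Varadhan formula and the continuity of relative entropy along increasing $\sigma$-fields.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
Lemmas~\ref{lem:joining} and~\ref{lem:exists} give $\limsup n^{-1}\log L_n^\lambda\le D$ a.s. In \eqref{eq:key1} we have $\Pi_n^\lambda(V)\ge1$, and $c$ may be taken arbitrarily small. Both assertions follow.
\end{proof}

\subsection{Proof of Proposition \ref{prop:forget}}

\begin{proof}
Apply Lemma~\ref{lem:key} with $\gamma=1/12$, and fix the resulting $\ell,E,c,\delta$ and $o$.

\emph{A minorisation over one window.} Let
\[
G_k^y(x,z):=\M\Big[\prod_{t=1}^kg(X_t,y_t)\Bigm|X_0=x,X_k=z\Big]\in(0,\infty].
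\]
This is computed from a jointly measurable version of the bridge law of the signal, chosen to be valid for every starting point $x$. Put $Q_k^y(x,\dd z):=f^k(x,\dd z)G_k^y(x,z)$ and $h_k^y:=a_kG_k^y$, with $0\cdot\infty=0$. For $\eta\in(0,1)$ define
\[
C^y:=\{x:\pi\{h_\ell^y(x,\cdot)>\eta\}>2/3\},\qquad C_*^y:=\{z:\pi\{h_\ell^{\theta^\ell y}(\cdot,z)>\eta\}>2/3\}.
\]
We have $Q_{2\ell}^y=Q_\ell^yQ_\ell^{\theta^\ell y}$, and two sets of $\pi$-measure greater than $2/3$ overlap in measure at least $1/3$. As in the classical construction of small sets \citep{JJ}, it follows that
\begin{equation}\label{eq:minor}
Q_{2\ell}^y(x,\dd z)\ge\frac{\eta^2}3\ind_{C^y}(x)\ind_{C_*^y}(z)\pi(\dd z).
\end{equation}
Define
\[
\sigma^y(x,z):=\ind_{C^y}(x)\ind_{C_*^y}(z)\min\Big\{1,\frac{\eta^2}{3h_{2\ell}^y(x,z)}\Big\}.
\]
Whenever $Q_{2\ell}^y(x,\X)<\infty$, the measure $\sigma^y(x,z)Q_{2\ell}^y(x,\dd z)$ is exactly the right-hand side of \eqref{eq:minor}. Also, $\sigma^Y(X_0,X_{2\ell})\ge\eta^3/3$ on the event
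\[
\Gamma:=\{X_0\in C^Y,\ X_{2\ell}\in C_*^Y,\ h_{2\ell}^Y(X_0,X_{2\ell})<1/\eta\}\in\G_{2\ell}.
\]

As $\eta\downarrow0$, the sets $C^y$ and $C_*^y$ increase to $F_\ell$ and $F_\ell^*$. Furthermore, $h_{2\ell}^Y(X_0,X_{2\ell})<\infty$ $\M$-a.s.\ on $E^c$. Indeed, $G_{2\ell}^y$ is a probability density in $y_{1:2\ell}$, and $\M_x(E^c,X_{2\ell}\in\cdot)\le B\pi$ does not charge $\{a_{2\ell}(x,\cdot)=\infty\}$. We may therefore fix $\eta$ so small that
\[
A:=\Gamma^c\setminus(E\cup\theta^{-\ell}E)\quad\text{satisfies}\quad\M(A)\le\delta.
\]

\emph{Two paths.} Fix the data. Let $X$ and $X'$ be independent paths with laws $\langle\cdot\rangle_n^\lambda$ and $\langle\cdot\rangle_n^{\tilde\lambda}$, and write $\langle\cdot\rangle$ for their joint expectation. For even $j$ with $0\le j<J$, put
\[
s_j:=\sigma^{\theta^{t_j}Y}(X_{t_j},X_{t_j+2\ell})\,\sigma^{\theta^{t_j}Y}(X'_{t_j},X'_{t_j+2\ell})\in[0,1].
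\]
With all indices even,
\[
1=\prod_j(1-s_j)+\sum_js_j\prod_{i>j}(1-s_i).
\]

Consider the $j$th term of the sum. The total mass of the window kernel is finite at almost every starting point, because the likelihoods are finite. Multiplication by $s_j$ therefore replaces the transition of each path over $[t_j,t_j+2\ell]$ by the rank-one kernel in \eqref{eq:minor}. Both paths then leave time $t_j+2\ell$ from the same measure, and all later factors are symmetric in the two paths. So for $|\varphi|\le V$, the product of this term with $\varphi(X_n)-\varphi(X_n')$ has expectation zero. Consequently
\begin{equation}\label{eq:swap}
\|\Pi_n^\lambda-\Pi_n^{\tilde\lambda}\|_V\le2\Big\langle V(X_n)V(X_n')\prod_j(1-s_j)\Big\rangle.
\end{equation}

Call a path \emph{regular} if $N_n(E)<J/12$ and $N_n(A)<J/12$. There are at least $J/2$ windows, and a regular path violates $\Gamma$ in at most $N_n(E)+1+N_n(A)\le J/6+1$ of them. If both paths are regular, at least $J/6-2$ windows thus have $s_j\ge\eta^6/9$. This case contributes at most
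\[
2(1-\eta^6/9)^{J/6-2}\,\Pi_n^\lambda(V)\Pi_n^{\tilde\lambda}(V)
\]
to \eqref{eq:swap}. By \eqref{eq:key2} and independence, the case in which $X$ is not regular contributes $O(L_n^\lambda e^{-(D+c)n}\Pi_n^{\tilde\lambda}(V))$, and symmetrically for $X'$. Take $\rho_0:=(1-\eta^6/9)^{1/(6\ell)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}

\begin{proof}
Insert Proposition~\ref{prop:growth} into Proposition~\ref{prop:forget}. Any $\rho\in(\max(\rho_0,e^{-c}),1)$ will do.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}\label{sec:converse}

We construct a likelihood which rewards the signal for lingering in a sequence of ever rarer sets. Each reward is too small to spoil the next, and occasional rare observations reveal the lingering paths.

Put $\varrho:=e^{-\kappa}\in(0,1)$. For measurable $u:\X\to(0,1]$, let $R_u(x,\dd z):=f(x,\dd z)u(z)$ and $\mathrm{sp}(u):=\lim_n\opnm R_u^n\opnm_V^{1/n}$. Call $u$ \emph{subcritical} if $\sup u<1$ and $\mathrm{sp}(u)<\varrho$.

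\begin{lemma}\label{lem:linger}
For all $N\ge1$ and $\delta>0$ there are a point $x$ and a set $A$ with $\pi(A)\le\delta$ such that
\[
\M_x[V(X_N)\ind\{X_1,\dots,X_N\in A\}]\ge\varrho^NV(x)/2.
\]
\end{lemma}

\begin{proof}
By the definition of $\kappa$, there are sets $A_0$ of arbitrarily small $\pi$-measure, and corresponding points $x$, with $f^N(V\ind_{A_0})(x)\ge\frac34\varrho^NV(x)$. Let
\[
A:=\bigcup_{t=0}^{N-1}\{f^t(V\ind_{A_0})>\varrho^N/(4N)\}.
\]
By Markov's inequality and invariance, $\pi(A)\le4N^2\varrho^{-N}\pi(V\ind_{A_0})$, which can be made less than $\delta$. For $1\le i\le N$, the paths with $X_i\notin A$ contribute at most $\varrho^N/(4N)$ to $f^N(V\ind_{A_0})(x)$. Subtract these $N$ contributions.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $u$ be subcritical, with $\sup u\le a<1$. Then $u':=\max(u,a\ind_A)$ is subcritical whenever $\pi(A)$ is small enough.
\end{lemma}

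\begin{proof}
Choose $r\in(0,\kappa)$ and $s<\varrho$ such that $s>\mathrm{sp}(u)$ and $s\ge ae^{-r}$. Choose $C$ such that $R_u^jV\le Cs^jV$ for all $j\ge0$. Splitting paths at their last visit to $A$ gives
\[
R_{u'}^nV\le Cs^nV+C\sum_{t=1}^ns^{n-t}a^tf^t(V\ind_A).
\]
By Lemma~\ref{lem:doeblin}(a), $\opnm R_{u'}^n\opnm_V\le C(1+bn)s^n+Cbn\,\pi(V\ind_A)$. This is less than $\varrho^n$ if we take first $n$ large and then $\pi(A)$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
\emph{The construction.} Let $\zeta:=(\kappa'-\kappa)/3$, where we may assume $\kappa'<\infty$. The constant function $u_0:=e^{-\kappa-\zeta}$ is subcritical. Put $\epsilon_0:=1$. For $k\ge1$, given a subcritical $u_{k-1}$, make the following choices in order. We omit the index $k$ from $a,s,s',C,K$.

\begin{enumerate}[label=(\roman*)]
\item Choose $a\in[\sup u_{k-1},1)$ and $s,s'$ with $\mathrm{sp}(u_{k-1})<s<s'<a\varrho$. Choose $C\ge1$ with $R_{u_{k-1}}^jV\le Cs^jV$ for all $j\ge0$. Put
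\[
K:=\frac{C}{1-s/s'},\qquad\epsilon_k:=\frac1K,\qquad w_k:=e^{-\kappa-\zeta}\min_{j\le k}\epsilon_j.
\]
\item Choose $\beta_k\in(0,2^{-k-1}]$ such that $\beta_k\log(1/\epsilon_k)\le2^{-k}\zeta$, and $\beta_k\le2^{-k}/(N_j+1)$ for $1\le j<k$.
\item Choose an integer $n_k\ge k+k/\beta_k$, and then $N_k$ such that
\[
2^{-k-1}w_k(a\varrho/s')^{N_k}\ge(b_0K/s')^{n_k}.
\]
\item Take $x_k$ and $A_k$ from Lemma~\ref{lem:linger} with $N=N_k$. Choose $\pi(A_k)$ so small that $u_k:=\max(u_{k-1},a\ind_{A_k})$ is subcritical, using Lemma~\ref{lem:perturb}, and that $\pi(V\ind_{A_k})\le2^{-k-2}w_j^{N_j+1}$ for $1\le j\le k$.
\end{enumerate}

Let $u:=\sup_ku_k\le1$, $U_k:=\bigcup_{j\ge k}A_j$ and $\beta_0:=1-\sum_{k\ge1}\beta_k$. Note that $u=u_{k-1}$ outside $U_k$. Put
\[
G_0:=u,\qquad G_k:=u\,(\ind_{U_k}+\epsilon_k\ind_{\X\setminus U_k}),\quad k\ge1.
\]
Take $\Y:=\N\cup\{\partial\}$ with counting measure, and
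\[
g(x,k):=e^{-\zeta}\beta_kG_k(x),\qquad g(x,\partial):=1-\sum_{k\ge0}g(x,k)>0.
\]
Let the data be i.i.d.\ with $\P(Y_0=k)=\beta_k$. Since $g(x,k)\ge e^{-\kappa-2\zeta}\epsilon_k\beta_k$, the law of large numbers and (ii) give $D\le\kappa+3\zeta=\kappa'$.

Let $m:=\sum_{k\ge1}2^{-k}\delta_{x_k}/V(x_k)$, so that $m(V)=1$, and put $\lambda:=m/m(\X)$. The filter $\Pi_t^\lambda$ is the normalisation of $m_t$, where
\[
m_0(\dd x):=G_{Y_0}(x)\,m(\dd x),\qquad m_t(\dd x):=G_{Y_t}(x)\,(m_{t-1}f)(\dd x).
\]

\emph{Record times.} Fix $k\ge1$, with the constants of stage $k$. Put $\alpha_0:=1$, and for $t\ge1$ put $\alpha_t:=m_{t-1}f(uV\ind_{U_k})$. Let $M_t:=\max_{i\le t}\alpha_i/s'^{\,i}$. Split paths at their last visit to $U_k$ during $[1,t]$, and use $G_j\le u$ for all $j$. This gives, for $t\ge1$,
\begin{equation}\label{eq:last}
m_t(V)\le m_{t-1}f(uV)\le C\sum_{i=0}^t\alpha_is^{t-i}\le Ks'^{\,t}M_t.
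\end{equation}
The outer inequality also holds at $t=0$. Since $\alpha_t\le b_0m_{t-1}(V)$, we deduce that $M_t\le(b_0K/s')M_{t-1}$. Call $t$ a \emph{record time} if $M_t>M_{t-1}$. Whether $t$ is a record time is determined by $Y_{0:t-1}$.

Let $\Omega_k:=\{Y_t\le k\text{ for all }t\le N_k\}$. By (ii), $\P(\Omega_k^c)\le2^{-k}$. For $j\le k$ we have $G_j\ge w_k$ everywhere, and $G_j=u\ge a$ on $A_k$. On $\Omega_k$, the paths which start at $x_k$ and then stay in $A_k$ therefore give
\[
\alpha_{N_k}\ge2^{-k-1}w_k(a\varrho)^{N_k}.
\]
By (iii), there are then at least $n_k$ record times in $[1,N_k]$.

Record times are predictable and the data are i.i.d. So the probability that the records numbered $k+1,\dots,n_k$ all occur, and that $Y_t\ne k$ at each of them, is at most $(1-\beta_k)^{n_k-k}\le e^{-k}$. By Borel--Cantelli, the following holds a.s.\ for all large $k$: the event $\Omega_k$ occurs, and there is a record time $t\in(k,N_k]$ with $Y_t=k$.

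\emph{Conclusion.} At such a time, $m_t(V\ind_{U_k})=\alpha_t=s'^{\,t}M_t$. By \eqref{eq:last},
\[
m_t(\X)\le\alpha_t+\epsilon_k\,m_{t-1}f(uV)\le2\alpha_t.
\]
Hence $\Pi_t^\lambda(V\ind_{U_k})\ge1/2$. On the other hand, on $\Omega_k$ we have $w_k\le G_{Y_i}\le1$ for all $i\le t$, so that $\Pi_t^\pi\le w_k^{-(t+1)}\pi$. By (iv), $\Pi_t^\pi(V\ind_{U_k})\le1/4$. Thus $\|\Pi_t^\lambda-\Pi_t^\pi\|_V\ge1/4$ at arbitrarily large times $t$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Algoet and Cover, 1988]{AC}
Algoet, P. and Cover, T. (1988). A sandwich proof of the Shannon--McMillan--Breiman theorem. {\em Ann. Probab.}, 16(2):899--909.

\bibitem[Barron, 1985]{Barron}
Barron, A. (1985). The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. {\em Ann. Probab.}, 13(4):1292--1303.

\bibitem[Chigansky and van Handel, 2007]{CvH}
Chigansky, P. and van Handel, R. (2007). Model robustness of finite state nonlinear filtering over the infinite time horizon. {\em Ann. Appl. Probab.}, 17(2):688--715.

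\bibitem[Douc et~al., 2009]{DFMP}
Douc, R., Fort, G., Moulines, E., and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. {\em Stochastic Process. Appl.}, 119(4):1235--1256.

\bibitem[Douc and Moulines, 2012]{DM}
Douc, R. and Moulines, E. (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. {\em Ann. Statist.}, 40(5):2697--2732.

\bibitem[Douc et~al., 2011]{DMOvH}
Douc, R., Moulines, E., Olsson, J., and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. {\em Ann. Statist.}, 39(1):474--513.

\bibitem[Gerber and Whiteley, 2015]{GW}
Gerber, M. and Whiteley, N. (2015). Stability with respect to initial conditions in V-norm for nonlinear filters with ergodic observations. arXiv:1512.04834.

\bibitem[Giacomin, 2007]{Giacomin}
Giacomin, G. (2007). {\em Random Polymer Models}. Imperial College Press.

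\bibitem[Gonz\'alez et~al., 2026]{GACM}
Gonz\'alez, F., Aky{\i}ld{\i}z, \"O. D., Crisan, D., and M\'iguez, J. (2026). An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378.

\bibitem[Han, 2003]{Han}
Han, T. S. (2003). {\em Information-Spectrum Methods in Information Theory}. Springer.

\bibitem[Hennion, 2007]{Hennion}
Hennion, H. (2007). Quasi-compactness and absolutely continuous kernels. {\em Probab. Theory Related Fields}, 139:451--471. See Theorem III.3 in arXiv:math/0606680.

\bibitem[Jain and Jamison, 1967]{JJ}
Jain, N. and Jamison, B. (1967). Contributions to Doeblin's theory of Markov processes. {\em Z. Wahrsch. Verw. Gebiete}, 8:19--40.

\bibitem[Kleptsyna and Veretennikov, 2008]{KV}
Kleptsyna, M. and Veretennikov, A. (2008). On discrete time ergodic filters with wrong initial data. {\em Probab. Theory Related Fields}, 141:411--444.

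\bibitem[Kleptsyna and Veretennikov, 2015]{KV15}
Kleptsyna, M. and Veretennikov, A. (2015). On robustness of discrete time optimal filters. arXiv:1501.00190.

\bibitem[Meyn and Tweedie, 2009]{MT}
Meyn, S. and Tweedie, R. (2009). {\em Markov Chains and Stochastic Stability}. Cambridge University Press, 2nd edition.

\bibitem[van Handel, 2009]{vH}
van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. {\em Ann. Probab.}, 37(5):1876--1925.

\bibitem[Wu, 2004]{Wu}
Wu, L. (2004). Essential spectral radius for Markov semigroups (I): discrete time case. {\em Probab. Theory Related Fields}, 128:255--321.

\end{thebibliography}

\end{document}
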